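# Decentralized Riemannian Conjugate Gradient Methods on the Stiefel Manifold Beyond the $\mathcal O(1/K)$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient directions are expected to outperform steepest descent, but the decentralized theory on the Stiefel manifold does not yet show this. The DRCGD method of Chen et al. (2024) is known only to have a subsequence of gradients tending to zero, under conditions imposed on its iterates. Gradient tracking reduces the squared gradient norm at the rate $\mathcal O(1/K)$. We give two conjugate gradient methods that converge without conditions on the iterates and that improve this exponent for smooth objectives. The first adds a tracker to DRCGD and clips its coefficient. It has the rate $\mathcal O(1/K)$ for Lipschitz gradients, and the rate $\mathcal O(K^{-2+\delta})$ for every $C^\infty$ objective and every $\delta>0$. The exponent 2 cannot be improved for this method or for gradient tracking. The second method uses unclipped Fletcher–Reeves steps and attains $\mathcal O(K^{-6+\delta})$ from arbitrary initial points. We assume no convexity, nondegeneracy or Łojasiewicz inequality. The gain comes from compactness of the manifold, through a quantitative Sard theorem, and its constants depend on the dimension.

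## 1 Introduction

Principal component analysis, dictionary learning and the training of networks with orthogonal weights all optimize over matrices with orthonormal columns. When the data are held by $n$ agents who can talk only to their neighbors, these tasks take the form

$$
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M:=\operatorname{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}. \tag{1}
$$

Write $f=\frac1n\sum_i f_i$. Every rate below refers to the squared gradient norm after $K$ evaluations per agent.

In centralized Euclidean optimization, gradient descent has the rate $\mathcal O(1/K)$. Carmon et al. (2017) obtained $\tilde{\mathcal O}(K^{-8/7})$ for Lipschitz Hessians and $\tilde{\mathcal O}(K^{-6/5})$ for Lipschitz third derivatives. Zhou (2026) showed that these exponents are optimal when the dimension may grow with $K$, and Criscitiello & Boumal (2023) extended the first of them to manifolds. In fixed dimension, Hinder (2018) reached $\tilde{\mathcal O}(K^{-3/2})$ with cutting planes. Faster rates for descent methods are usually derived from a Łojasiewicz inequality (Attouch & Bolte, 2009), which $C^\infty$ functions need not satisfy (Absil et al., 2005).

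For problem (1), the tracking methods DRGTA (Chen et al., 2021) and DPRGT (Deng & Hu, 2025) have the rate $\mathcal O(1/K)$. So do Riemannian EXTRA (Wu et al., 2025) and momentum tracking (Chen et al., 2026). We know of no published improvement of this exponent for (1) without a structural assumption on the landscape.

Conjugate directions were brought to (1) by Chen et al. (2024), whose main theorem states that DRCGD satisfies $\liminf_k\|\operatorname{grad}f(\bar x_k)\|=0$. Their proof assumes that a prescribed step size satisfies the strong Wolfe conditions at every agent. It also assumes Zoutendijk's condition and two inequalities on the mixed search directions. These hypotheses force each *local* gradient to vanish along a subsequence. They therefore exclude convergence to any point that is not critical for all the $f_i$ at once.

We remove these hypotheses by modifying the method, and we obtain rates beyond $\mathcal O(1/K)$. There are three contributions.

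1. **A single-loop method (Theorem 1).** With a tracker and a clipped coefficient, all but $\mathcal O(\epsilon^{-1})$ iterates of the DRCGD recursion are $\epsilon$-stationary. In particular, the $\liminf$ becomes a limit. For $C^\infty$ objectives the count is $\mathcal O(\epsilon^{-1/2-\delta})$.
2. **The rate $\mathcal O(K^{-6+\delta})$ (Theorem 2).** For $C^\infty$ objectives, a second method needs $\mathcal O(\epsilon^{-1/6-\delta})$ evaluations and communication rounds. It uses only values and gradients, and it does not need to know the order of smoothness.
3. **A separation (Proposition 1).** Gradient tracking cannot have an exponent above 2 on $C^\infty$ objectives. The second method is thus faster by a factor of three in the exponent.

The key observation is that a descent method can be slow only at near-critical *values*, and a smooth function on a compact manifold has few of them (Yomdin, 1983).

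These results concern local descent methods, and we do not claim optimality among all oracle algorithms. On a cube, the centralized trapping algorithms of Zhou, Sugiyama & Suzuki (2026) search the domain globally. Their complexity exponent tends to zero as the smoothness grows, but grows linearly with the dimension at fixed smoothness. Our exponents are bounded uniformly in the dimension.

## 2 Preliminaries

### 2.1 Notation

Matrices carry the Frobenius inner product and norm. Linear and multilinear maps carry the induced norms. Let $N=dr-r(r+1)/2\ge1$ be the dimension of $\mathcal M$. For a tuple $\mathbf z=(z_1,\dots,z_n)$, put

$$\hat z=\frac1n\sum_i z_i,\qquad |\mathbf z|^2=\frac1n\sum_i\|z_i\|^2 .$$

Inside $|\cdot|$, a single matrix stands for $n$ copies of itself. One communication round is one multiplication by the mixing matrix $W$ of the network, with messages of $\mathcal O(dr)$ numbers. Arithmetic is exact, and $\tilde{\mathcal O}$ hides logarithmic factors.

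### 2.2 Riemannian manifold

The orthogonal projection onto the tangent space $T_x\mathcal M$ is

$$\mathcal P_x(v)=v-\tfrac12x(x^\top v+v^\top x), \tag{2}$$

and $\operatorname{grad}f(x)=\mathcal P_x(\nabla f(x))$. Since $\mathcal M$ is 1-proximally smooth, the nearest-point projection satisfies

$$\|\mathcal P_{\mathcal M}(v)-\mathcal P_{\mathcal M}(w)\|\le\frac{\|v-w\|}{1-\gamma} \tag{3}$$

whenever $v$ and $w$ lie within distance $\gamma<1$ of $\mathcal M$ (Clarke et al., 1995; Deng & Hu, 2025). We use the charts

$$\pi_x(s)=\mathcal P_{\mathcal M}(x+s),\qquad s\in\mathcal B_x:=\{s\in T_x\mathcal M:\|s\|\le1/8\}.$$

**Lemma 1.** *Let $x,y\in\mathcal M$, $v\in\mathbb R^{d\times r}$ and $s\in\mathcal B_x$.*

*(i) $\|(I-\mathcal P_x)(y-x)\|\le\frac12\|y-x\|^2$ and $\operatorname{dist}(x+v,\mathcal M)\le\|(I-\mathcal P_x)v\|+\frac12\|v\|^2$.*

*(ii) $\|\mathrm D^j\pi_x(s)\|\le j!\,(8/7)^{j+1}$ for $j\ge1$. The map $\mathrm D\pi_x(s):T_x\mathcal M\to T_{\pi_x(s)}\mathcal M$ is a bijection with singular values in $[2/3,4/3]$.*

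*Proof.* See Appendix A. ∎

### 2.3 Near-critical values

We use the following published result.

**Quantitative Sard theorem for polynomials** (Yomdin, 1983; Yomdin & Comte, 2004). *Let $P$ be a real polynomial of degree at most $p$ in $N$ variables, let $B$ be a ball of radius $\rho$, and let $\tau>0$. Then the set $\{P(s):s\in B,\ \|\nabla P(s)\|\le\tau\}$ can be covered by $C(N,p)$ intervals of length $\tau\rho$.*

The number $C(N,p)$ does not depend on the coefficients of $P$.

## 3 Consensus problem on the Stiefel manifold

The induced mean of $\mathbf x\in\mathcal M^n$ is $\bar x=\mathcal P_{\mathcal M}(\hat x)$.

**Definition 1** (Chen et al., 2021). The tuple $\mathbf x$ is *$\epsilon$-stationary* if $|\mathbf x-\bar x|^2\le\epsilon$ and $\|\operatorname{grad}f(\bar x)\|^2\le\epsilon$.

Our first two assumptions are those of Chen et al. (2024).

**Assumption 1.** The matrix $W$ is symmetric, nonnegative and doubly stochastic, and it is supported on a connected graph. Its second largest singular value is $\sigma_2<1$.

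**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i\|\le L_f$ on $\mathcal M$, where $L_f>0$.

The third assumption is optional and concerns only the average objective.

**Assumption 3.** For some integer $q\ge2$, $f$ is $C^q$ near $\mathcal M$. Its derivatives of orders $1,\dots,q$ are bounded by $\Gamma_q$ on $\mathcal M$.

Put $L_g=L+2L_f$ and $\ell=32(L+L_f)$. Our rates are governed by

$$\nu=\min\Big\{1,\frac{N-1}{q-1}\Big\}, \tag{4}$$

with $\nu=1$ when Assumption 3 is not made. For a $C^\infty$ objective, $\nu$ can be taken arbitrarily small.

**Lemma 2 (Lipschitz-type inequalities).** *Let Assumption 2 hold, let $x,y\in\mathcal M$, and put $\varphi_x=f\circ\pi_x$.*

*(i) $\|\operatorname{grad}f_i(x)-\operatorname{grad}f_i(y)\|\le L_g\|x-y\|$ and $f(y)\le f(x)+\langle\operatorname{grad}f(x),y-x\rangle+\frac{L_g}2\|y-x\|^2$.*

*(ii) On $\mathcal B_x$, $\nabla\varphi_x$ is $\ell/4$-Lipschitz, and $\frac12\|\nabla\varphi_x(s)\|\le\|\operatorname{grad}f(\pi_x(s))\|\le2\|\nabla\varphi_x(s)\|$.*

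*(iii) Under Assumption 3, $\|\mathrm D^j\varphi_x\|\le C_j\Gamma_q$ on $\mathcal B_x$ for $1\le j\le q$, where $C_j$ depends only on $j$.*

Our second method branches on computed quantities, so the agents need identical copies of them. We combine Chebyshev gossip (see Scaman et al., 2017) with a familiar device from quantized averaging: an average of lattice points can be recovered exactly by rounding.

**Lemma 3 (Exact agreement).** *Let Assumptions 1 and 2 hold, let the agents know $n$, $\sigma_2$ and $\ell$, and let $0<\zeta\le\ell$. Each of the following tasks takes $\mathcal O\big((1-\sigma_2)^{-1/2}\log(2ndr\ell/\zeta)\big)$ rounds.*

*(i) Starting from arbitrary points of $\mathcal M$, the agents obtain a common point $x_0\in\mathcal M$.*

*(ii) Given common $x\in\mathcal M$ and $s\in\mathcal B_x$, each agent evaluates $(f_i,\nabla f_i)$ once. All agents then obtain the same $\tilde\varphi(s)\in\mathbb R$ and $\tilde g(s)\in T_x\mathcal M$, with*

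$$|\tilde\varphi(s)-\varphi_x(s)+f(x_0)|\le\zeta,\qquad\|\tilde g(s)-\nabla\varphi_x(s)\|\le\zeta .$$

Lemmas 2 and 3 are proved in Appendix A. We refer to one execution of task (ii) as a *call*.

## 4 Decentralized Riemannian conjugate gradient methods

### 4.1 The algorithms

Algorithm 1 keeps the projected mixing of points and directions used by DRCGD. It replaces the local gradient by a tracker, as in DRGTA and DPRGT, and it uses a constant step size.

> **Algorithm 1 (DRCGD with tracking).**
> Input: $\mathbf x_0\in\mathcal M^n$, $\alpha>0$, $\bar\beta\in[0,1)$ and an integer $t$.
> Set $y_{i,0}=\operatorname{grad}f_i(x_{i,0})$ and $\eta_{i,-1}=0$. For $k=0,1,\dots$, agent $i$ does the following.
>
> 1. Choose any $\beta_{i,k}\in[-\bar\beta,\bar\beta]$.
> 2. Set $\eta_{i,k}=\mathcal P_{x_{i,k}}\big(-y_{i,k}+\beta_{i,k}\sum_jW^t_{ij}\eta_{j,k-1}\big)$.
> 3. Set $x_{i,k+1}=\mathcal P_{\mathcal M}\big(\sum_jW^t_{ij}x_{j,k}+\alpha\eta_{i,k}\big)$.
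> 4. Set $y_{i,k+1}=\sum_jW^t_{ij}y_{j,k}+\operatorname{grad}f_i(x_{i,k+1})-\operatorname{grad}f_i(x_{i,k})$.

The Fletcher–Reeves choice is $\beta_{i,k}=\min\{\bar\beta,\|y_{i,k}\|^2/\|y_{i,k-1}\|^2\}$, taken to be $0$ when the ratio is undefined. Every other classical formula is also allowed after clipping.

Algorithm 2 preserves conjugacy by running the unclipped recursion in one tangent space at a time. For a target $0<\epsilon\le L_f^2$, set

$$\theta=\frac{\sqrt\epsilon}8,\qquad h=\frac{2^{-34}}{dr}\Big(\frac\theta\ell\Big)^2,\qquad\zeta=\ell h^2. \tag{5}$$

The numerical constants have not been optimized. At a common point $x$, the agents use three routines, and they break ties by a common rule.

**Curvature products.** The agents keep an orthonormal basis $v_1,v_2,\dots$ of a subspace $V\subseteq T_x\mathcal M$ and a linear map $\tilde H:V\to T_x\mathcal M$. To apply $\tilde H$ to a vector outside $V$, they extend the basis by one Gram–Schmidt vector $v_j$, make one call, and set

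$$w_j=\frac{\tilde g(hv_j)-\tilde g(0)}h,\qquad \tilde Hv_j=w_j+\sum_{i<j}\big(\langle w_i,v_j\rangle-\langle w_j,v_i\rangle\big)v_i. \tag{6}$$

Earlier products are unchanged. For $i<j$, both $\langle v_i,\tilde Hv_j\rangle$ and $\langle v_j,\tilde Hv_i\rangle$ equal $\langle w_i,v_j\rangle$. Hence $\tilde H$ defines a symmetric form on $V$.

**Search$(v)$.** If $v\ne0$, evaluate $\tilde\varphi$ at the *trial points* $\pm2^{-j}v/\|v\|$ for all integers $j$ with $h\le2^{-j}\le1/8$.

**CG$(b,\mu)$.** Put $A=\tilde H+3\mu I$ and $\|v\|_A^2=\langle v,Av\rangle$. Starting from $p^{(0)}=0$, $\xi_0=b$ and $\eta_0=-b$, iterate

$$
\begin{aligned}
&\alpha_l=\frac{\|\xi_l\|^2}{\|\eta_l\|_A^2},\qquad p^{(l+1)}=p^{(l)}+\alpha_l\eta_l,\qquad \xi_{l+1}=\xi_l+\alpha_lA\eta_l,\\
&\eta_{l+1}=-\xi_{l+1}+\frac{\|\xi_{l+1}\|^2}{\|\xi_l\|^2}\,\eta_l .
\end{aligned}\tag{7}
$$

Return the first $p^{(l)}$ with $\|\xi_l\|\le\sqrt\mu\,\|p^{(l)}\|_A/16$. Immediately after each product $\tilde H\eta_l$, inspect the form $\tilde H$ on $V$:

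- If it has an eigenvalue below $-2\mu$, run Search on a corresponding eigenvector and *abort*.
- Otherwise, if it has an eigenvalue above $\ell$, abort.

> **Algorithm 2 (Decentralized conjugate gradient with corrections).**
> Agree on $x_0$. For $k=0,1,\dots$, put $x=x_k$ and $V=\{0\}$, and do the following.
>
> 1. Compute $\tilde g(0)$ and run Search$(\tilde g(0))$.
> 2. Run Pass$(\mu)$ for each $\mu\in\{\ell,\ell/2,\ell/4,\dots\}$ with $\mu\ge(\ell\theta^2)^{1/3}$.
> 3. Set $x_{k+1}=\pi_x(s)$, where $s$ is the trial point of this iteration with the least $\tilde\varphi$.
>
> *Stopping rule.* As soon as a computed gradient satisfies $\|\tilde g(s)\|\le3\theta$, all agents output $\pi_x(s)$.
>
> **Pass$(\mu)$.** Set $s_0=0$. For $j=0,1,\dots$:
>
> (a) Set $b_j=\tilde g(s_j)+3\mu s_j$. End the pass if $\|b_j\|\le\theta$.
>
> (b) Set $p_j=\mathrm{CG}(b_j,\mu)$ and $\lambda_j=\|p_j\|_A$. End the pass if CG aborts.
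>
> (c) If $j=0$, run Search$(p_0)$, and then end the pass if $\lambda_0>\sqrt\mu/16$.
>
> (d) If $j\ge1$ and $\lambda_j>\lambda_{j-1}/2$, put $z=(s_{j-1}+s_j)/2$, run Search on the four vectors $z^\circ\pm p_{j-1}^\circ\pm p_j^\circ$, and end the pass. Here $v^\circ=v/\|v\|_A$ and $0^\circ=0$.
>
> (e) Set $s_{j+1}=s_j+p_j$.

Monitoring conjugate gradients for negative curvature follows Royer et al. (2020). Turning a failure of the expected convergence into a descent direction is the principle of Carmon et al. (2017), who also use two-sided steps under third-order smoothness. Step (d) applies this principle to the third derivative: corrections that fail to contract expose a large cubic term.

### 4.2 Convergence analysis

The usual complexity argument divides the whole range of $f$ by the decrease per step. The next lemma divides only the near-critical part of that range.

**Lemma 4 (Counting slow steps).** *Let Assumption 2 hold, and let $a>1$ and $c_0,C_0>0$. If Assumption 3 is made, let $a\ge q/(q-1)$. Suppose that real numbers $\Phi_k$, numbers $\tau_k\in[0,C_0]$ and points $z_k\in\mathcal M$ satisfy*

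$$\Phi_k-\Phi_{k+1}\ge c_0\tau_k^a,\qquad\|\operatorname{grad}f(z_k)\|\le C_0\tau_k,\qquad|\Phi_k-f(z_k)|\le C_0\tau_k^a \tag{8}$$

*for $0\le k<K\le\infty$. Then, for every $\theta>0$, at most $C\theta^{-(a-1+\nu)}$ of these indices have $\tau_k\ge\theta$. The constant $C$ depends only on $a,c_0,C_0,d,r,L,L_f,q,\Gamma_q$.*

*Proof.* See Appendix B. ∎

**Theorem 1 (Global convergence of Algorithm 1).** *Let Assumptions 1 and 2 hold, and let $\nu$ be given by (4). Suppose that $\|\hat x_0-\bar x_0\|\le1/2$ and $\sigma_2^t\le1/(16\sqrt{nr})$. There is $\alpha_*>0$, depending only on $n,r,L,L_f,\bar\beta$, such that for $0<\alpha\le\alpha_*$ and all $\epsilon>0$,*

$$\#\{k\ge0:\mathbf x_k\text{ is not }\epsilon\text{-stationary}\}\le C\epsilon^{-(1+\nu)/2}.$$

*The constant $C$ depends only on $n,d,r,L,L_f,\bar\beta,\alpha,q,\Gamma_q$. In particular,*

$$\lim_{k\to\infty}\|\operatorname{grad}f(\bar x_k)\|=0,\qquad\min_{k\le K}\|\operatorname{grad}f(\bar x_k)\|^2=\mathcal O\big(K^{-2/(1+\nu)}\big).$$

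*Proof.* See Appendix C. ∎

When $q\ge4$, let $\Lambda\ge\ell$ bound $\|\mathrm D^3\varphi_x\|$ and $\|\mathrm D^4\varphi_x\|$ on every $\mathcal B_x$. By Lemma 2, one can take $\Lambda=\mathcal O(\ell+\Gamma_4)$. The algorithm does not use $\Lambda$ or $q$. Put $\Delta=f(x_0)-\min_{\mathcal M}f$ and $\iota=\log(ndr\ell^2/\epsilon)$.

**Theorem 2 (Global convergence of Algorithm 2).** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le L_f^2$, and let the initial points be arbitrary.*

*(i) Algorithm 2 stops within $\mathcal O(1+\ell\Delta/\epsilon)$ iterations. Its output is $\epsilon$-stationary and has zero consensus error. Each iteration makes*

$$\mathcal O\big(\iota^2+\min\{N,\ \iota^2(\ell^2/\epsilon)^{1/6}\}\big)$$

*calls, and each call takes $\mathcal O(\iota/\sqrt{1-\sigma_2})$ rounds.*

*(ii) If Assumption 3 holds with $q\ge4$, and $\epsilon\le\ell^3/\Lambda$, it stops within $\mathcal O(1+\Lambda^{1/3}\Delta\,\epsilon^{-2/3})$ iterations.*

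*(iii) Under the hypotheses of (ii), it uses at most*

$$C\iota^2\,\epsilon^{-1/6-\nu/2}\ \text{ calls}\qquad\text{and}\qquad\frac{C\iota^3}{\sqrt{1-\sigma_2}}\,\epsilon^{-1/6-\nu/2}\ \text{ rounds}.$$

*(iv) Suppose that $f$ is $C^\infty$ near $\mathcal M$. Run the algorithm with $\epsilon=2^{-j}L_f^2$ for $j=0,1,\dots$, and let $x^{(K)}$ be the latest output after $K$ communication rounds. Then*

$$\|\operatorname{grad}f(x^{(K)})\|^2=\mathcal O(K^{-6+\delta})\qquad\text{for every }\delta>0 .$$

*The constants in (i) and (ii) are absolute. The constant in (iii) depends only on $d,r,L,L_f,\Lambda,q,\Gamma_q$.*

*Proof.* See Appendices D and E. ∎

Parts (i) and (ii) give $\tilde{\mathcal O}(\epsilon^{-5/6})$ calls with only logarithmic dependence on the dimension. This matches the optimal dimension-free Euclidean exponent.

The gain from Lemma 4 begins when $q>N$. Its constant is uniform over objectives with given derivative bounds, so it involves no eigengap or Łojasiewicz constant. It may, however, grow exponentially or faster with $N$. There is no conflict with the lower bounds of Zhou (2026), in which the dimension grows as $\epsilon\to0$.

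## 5 Comparison with gradient tracking

We compare the methods on an explicit family of instances. Let $m\ge2$. On the circle $\operatorname{St}(2,1)$, give every agent the objective

$$f(\cos\psi,\sin\psi)=\sin^{2m}\psi,$$

extended to a compactly supported $C^\infty$ function on $\mathbb R^2$.

**Proposition 1.** *Fix $\alpha>0$ and $\bar\beta\in[0,1)$. Start all agents at the same sufficiently small angle $\psi_0>0$, and let them use a common coefficient $\beta_k\in[0,\bar\beta]$. Then there is $c>0$ such that Algorithm 1 satisfies*

$$\|\operatorname{grad}f(\bar x_k)\|^2\ge c\,k^{-2-1/(m-1)}\qquad\text{for all }k\ge1 .$$

*Proof.* See Appendix C. ∎

The proposition covers the clipped Fletcher–Reeves rule. With $\beta_k=0$ it also covers DPRGT, and DRGTA with the polar retraction, since both reduce to this recursion for identical agents. As $m$ is arbitrary, none of these methods has an exponent above 2 on all $C^\infty$ objectives. Algorithm 2 has the rate $\mathcal O(K^{-6+\delta})$ on every such objective.

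## 6 Conclusion

We have replaced the conditional subsequential convergence of DRCGD by convergence with explicit rates for two modified methods. For smooth objectives, the single-loop method has the sharp exponent 2 and the corrected method attains every exponent below 6. We make no claim about unmodified DRCGD, and we report no experiments. Algorithm 2 pays for its rate by storing a basis of $V$ and by using logarithmically many rounds per call. We do not know whether its exponent is sharp, or whether a single-loop method with $\mathcal O(dr)$ memory can match it.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** (i) Formula (2) and $x^\top x=y^\top y=I$ give

$$(I-\mathcal P_x)(y-x)=-\tfrac12x(y-x)^\top(y-x),$$

which proves the first bound. For tangent $s$ we have $(x+s)^\top(x+s)=I+s^\top s$. Hence

$$\operatorname{dist}(x+s,\mathcal M)=\|(I+s^\top s)^{1/2}-I\|\le\tfrac12\|s\|^2 .$$

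The second bound follows by taking $s=\mathcal P_xv$.

(ii) Expand $\pi_x(s)=(x+s)(I+s^\top s)^{-1/2}$ by the binomial series. Its term of degree $m\ge1$ is $x(s^\top s)^{m/2}$ or $s(s^\top s)^{(m-1)/2}$, times a coefficient of modulus at most 1. This term is the diagonal of an $m$-linear map of norm at most 1. Termwise differentiation gives $\|\mathrm D^j\pi_x(s)\|\le j!(1-\|s\|)^{-j-1}$. For tangent $v$ it also gives

$$\|\mathrm D\pi_x(s)v-v\|\le\big((1-\|s\|)^{-2}-1\big)\|v\|\le\|v\|/3 .$$

The two tangent spaces have the same dimension, so the claim follows. ∎

**Proof of Lemma 2.** Points of $\mathcal M$ have spectral norm 1, so (2) gives $\|\mathcal P_x-\mathcal P_y\|\le2\|x-y\|$. This proves the first inequality of (i), which is Lemma 1 of Chen et al. (2024). The second follows from the Euclidean descent inequality and Lemma 1(i).

For (ii), note that

$$\nabla\varphi_x(s)=\mathrm D\pi_x(s)^*\nabla f(\pi_x(s))=\mathrm D\pi_x(s)^*\operatorname{grad}f(\pi_x(s)).$$

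Lemma 1(ii) gives the comparison of norms and the Lipschitz constant $\frac{16}9L+3L_f\le\ell/4$. Part (iii) follows from the chain rule and Lemma 1(ii). ∎

**Proof of Lemma 3.** Suppose that agent $i$ holds a number of modulus at most $B$. It rounds this number to the nearest $a_i\in\omega\mathbb Z$, where $0<\omega\le B$. The mean $\hat a$ then lies in $(\omega/n)\mathbb Z$.

Let $\sigma=(1+\sigma_2)/2$, and let $T_m$ be the Chebyshev polynomial of degree $m$. In $m$ rounds the agents compute $T_m(W/\sigma)a/T_m(1/\sigma)$. Each entry differs from $\hat a$ by at most

$$\frac{2\sqrt nB}{T_m(1/\sigma)}\le4\sqrt nB\,(1+\sqrt{1-\sigma})^{-m}.$$

This is below $\omega/(2n)$ for some $m=\mathcal O((1-\sigma_2)^{-1/2}\log(2nB/\omega))$. Rounding to $(\omega/n)\mathbb Z$ then gives every agent exactly $\hat a$, which is within $\omega/2$ of the original mean.

For (i), apply this entrywise to the initial points with $B=1$ and $\omega=\zeta/\ell$. Then select a nearest point of $\mathcal M$ by a common rule.

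For (ii), apply it to $f_i(\pi_x(s))-f_i(x_0)$ and to the entries of $\nabla f_i(\pi_x(s))$, with $B=r\ell$ and $\omega=\zeta/(dr)$. The averaged gradient has error at most $\zeta/2$. Applying $\mathrm D\pi_x(s)^*$ to it gives $\tilde g(s)$. ∎

## Appendix B. Counting near-critical values

**Proof of Lemma 4.** The range of $f$ on $\mathcal M$ has length at most $r\ell$. By (8), the $\Phi_k$ with $k<K$ are nonincreasing and lie in an interval of bounded length. Those with $\tau_k\ge\theta$ are $c_0\theta^a$-separated. There are none if $\theta>C_0$, and $\mathcal O(\theta^{-a})$ otherwise. This settles the case $\nu=1$.

Now let Assumption 3 hold, and put

$$S(\tau)=\{f(z):z\in\mathcal M,\ \|\operatorname{grad}f(z)\|\le\tau\}.$$

Following Yomdin's argument, we first show that

$$S(\tau)\text{ is covered by }\mathcal O\big(1+\tau^{-N/(q-1)}\big)\text{ intervals of length }\tau^{q/(q-1)}. \tag{9}$$

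This is clear for $\tau>1$, so let $\tau\le1$.

The charts are open maps by Lemma 1(ii). By compactness, finitely many sets $\pi_x(\{\|s\|<1/16\})$ cover $\mathcal M$. Cover each of their domains by $\mathcal O(\rho^{-N})$ balls of radius $\rho=\tau^{1/(q-1)}/16$ contained in $\mathcal B_x$.

On one such ball, let $P$ be the Taylor polynomial of $\varphi_x$ of degree $q-1$ at the center. By Lemma 2(iii),

$$|\varphi_x-P|=\mathcal O(\rho^q)=\mathcal O(\tau\rho),\qquad\|\nabla\varphi_x-\nabla P\|=\mathcal O(\rho^{q-1})=\mathcal O(\tau).$$

If $\|\operatorname{grad}f(\pi_x(s))\|\le\tau$, then $\|\nabla P(s)\|=\mathcal O(\tau)$ by Lemma 2(ii). The theorem of Section 2.3 covers the corresponding values of $P$ by $\mathcal O(1)$ intervals of length $\mathcal O(\tau\rho)$. The same therefore holds for the values of $\varphi_x$. Summing over the balls proves (9).

Fix $\tau\le2C_0$, and consider the indices with $\tau/2<\tau_k\le\tau$. Their values $\Phi_k$ lie within $C_0\tau^a$ of $S(C_0\tau)$. Since $a\ge q/(q-1)$, statement (9) places these values in $\mathcal O(\tau^{-N/(q-1)})$ intervals of length $\mathcal O(\tau^{q/(q-1)})$. They are also $c_0(\tau/2)^a$-separated. Their number is therefore

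$$\mathcal O\big(\tau^{-N/(q-1)}\,\tau^{q/(q-1)-a}\big)=\mathcal O\big(\tau^{-(a-1)-(N-1)/(q-1)}\big).$$

The sum over $\tau=\theta,2\theta,4\theta,\dots$ is geometric and gives the stated bound. ∎

## Appendix C. Convergence of the single-loop method

**Proof of Theorem 1.** Put

$$c_k=|\mathbf x_k-\hat x_k|,\qquad e_k=|\mathbf y_k-\hat y_k|,\qquad u_k=|\boldsymbol\eta_k|,\qquad G_k=\operatorname{grad}f(\bar x_k).$$

Also put $Q_k=c_k^2+\alpha^2u_k^2$, $\sigma=\sigma_2^t$ and $w_{i,k}=\sum_jW_{ij}^tx_{j,k}+\alpha\eta_{i,k}$. In Steps 1–5, $C$ denotes constants depending only on $r,L,L_f,\bar\beta$. We require $\alpha\le\min\{1,(1-\bar\beta)/(64\sqrt nL_f)\}$.

*Step 1: the iterates stay in the neighborhood.* Double stochasticity gives $\hat y_k=\frac1n\sum_i\operatorname{grad}f_i(x_{i,k})$. From $e_0\le L_f$ and $e_{k+1}\le\sigma e_k+2L_f$ we get $e_k\le3L_f$. Hence $|\mathbf y_k|\le4L_f$ and $u_k\le4L_f/(1-\bar\beta)$. Since $c_k\le\sqrt r$,

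$$\|w_{i,k}-\hat x_k\|\le\sqrt n(\sigma c_k+\alpha u_k)\le1/8 .$$

Suppose that $\operatorname{dist}(\hat x_k,\mathcal M)\le1/2$. Then (3) with $\gamma=5/8$ gives

$$\|x_{i,k+1}-\bar x_k\|\le3\|w_{i,k}-\hat x_k\|\le3/8. \tag{10}$$

So $\operatorname{dist}(\hat x_{k+1},\mathcal M)\le1/2$, and (10) holds for all $k$ by induction. Note also that $Q_k\le r+1$.

*Step 2: consensus and tracking errors.* By (10), $c_{k+1}\le|\mathbf x_{k+1}-\bar x_k|\le3\sigma c_k+3\alpha u_k$. The nearest-point property gives

$$|\mathbf x_{k+1}-\mathbf x_k|\le2|\mathbf w_k-\mathbf x_k|\le2(2c_k+\alpha u_k).$$

By Lemma 2(i), $e_{k+1}\le\sigma e_k+L_g|\mathbf x_{k+1}-\mathbf x_k|$. Therefore

$$c_{k+1}^2\le\tfrac12c_k^2+18\alpha^2u_k^2,\qquad e_{k+1}^2\le\tfrac12e_k^2+CQ_k. \tag{11}$$

*Step 3: motion of the mean.* Since $\eta_{i,k}$ is tangent at $x_{i,k}$, Lemma 1(i) gives

$$\|x_{i,k+1}-w_{i,k}\|\le\tfrac12\sum_jW_{ij}^t\|x_{j,k}-x_{i,k}\|^2+\tfrac12\|w_{i,k}-x_{i,k}\|^2 .$$

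Averaging over $i$ yields $\|\hat x_{k+1}-\hat x_k-\alpha\hat\eta_k\|\le CQ_k$. The same argument, with weights $1/n$ and no tangent term, gives $\|\bar x_k-\hat x_k\|\le2c_k^2$. Using (11) and the boundedness of $Q_k$, we obtain

$$|\mathbf x_k-\bar x_k|\le Cc_k,\qquad\|\bar x_{k+1}-\bar x_k-\alpha\hat\eta_k\|\le CQ_k,\qquad\|\bar x_{k+1}-\bar x_k\|^2\le CQ_k .$$

Lemma 2(i) now gives

$$f(\bar x_{k+1})\le f(\bar x_k)+\alpha\langle G_k,\hat\eta_k\rangle+CQ_k. \tag{12}$$

*Step 4: the directions.* With $\mathcal P_i=\mathcal P_{x_{i,k}}$, we have

$$\eta_{i,k}+G_k=(I-\mathcal P_i)\big(G_k-\operatorname{grad}f(x_{i,k})\big)+\mathcal P_i(G_k-y_{i,k})+\beta_{i,k}\mathcal P_i\sum_jW_{ij}^t\eta_{j,k-1}.$$

Moreover, $\|G_k-\hat y_k\|\le L_g|\mathbf x_k-\bar x_k|$. Hence $|\boldsymbol\eta_k+G_k|\le\bar\beta u_{k-1}+e_k+Cc_k$. The inequality $(\bar\beta u+v)^2\le\bar\beta u^2+v^2/(1-\bar\beta)$ then gives

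$$
\begin{aligned}
2\langle G_k,\hat\eta_k\rangle&=|\boldsymbol\eta_k+G_k|^2-u_k^2-\|G_k\|^2\\
&\le\bar\beta u_{k-1}^2-u_k^2-\|G_k\|^2+C(e_k^2+c_k^2).
\end{aligned}\tag{13}
$$

*Step 5: a decreasing potential.* For $B>0$, define

$$\Phi_k=f(\bar x_k)+\frac{\alpha(1+\bar\beta)}4u_{k-1}^2+e_k^2+Bc_k^2 .$$

Inequalities (11)–(13) give, with $C$ independent of $B$ and $\alpha$,

$$
\begin{aligned}
\Phi_{k+1}-\Phi_k\le{}&-\frac\alpha2\|G_k\|^2-\frac{\alpha(1-\bar\beta)}4(u_k^2+u_{k-1}^2)+(C+18B)\alpha^2u_k^2\\
&-\Big(\frac12-C\alpha\Big)e_k^2-\Big(\frac B2-C\Big)c_k^2 .
\end{aligned}
$$

Take $B=2C+2$. Then choose $\alpha_*$ so that, in addition to the earlier restriction, $C\alpha_*\le1/4$ and $(C+18B)\alpha_*\le(1-\bar\beta)/4$. With $\tau_k^2=\|G_k\|^2+u_{k-1}^2+e_k^2+c_k^2$, we obtain

$$\Phi_k-\Phi_{k+1}\ge\frac{\alpha(1-\bar\beta)}4\tau_k^2,\qquad0\le\Phi_k-f(\bar x_k)\le B\tau_k^2 .$$

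The $\tau_k$ are bounded by Step 1. Thus (8) holds with $a=2$ and $z_k=\bar x_k$.

If $\mathbf x_k$ is not $\epsilon$-stationary, then $\tau_k$ is at least a constant times $\sqrt\epsilon$, by Step 3. Lemma 4 gives the stated count. The count is finite for every $\epsilon$, which gives the limit. Choosing $\epsilon$ so that the bound equals $K$ gives the rate. ∎

**Proof of Proposition 1.** The agents remain identical, and their tracker equals the gradient. Put $g(\psi)=2m\sin^{2m-1}\psi\cos\psi$ and $u_k=\|\eta_k\|$. While the angles stay in $(0,\psi_0]$, the direction points toward decreasing $\psi$, and

$$\psi_{k+1}=\psi_k-\arctan(\alpha u_k),\qquad u_{k+1}\le g(\psi_{k+1})+\bar\beta u_k .$$

We claim that $0<\psi_k\le\psi_0$ and $u_k\le2g(\psi_k)/(1-\bar\beta)$ for all $k$. This holds for $k=0$.

If it holds at $k$, then

$$\psi_k\ge\psi_{k+1}\ge\psi_k(1-C\psi_k^{2m-2}),\qquad C=\frac{4m\alpha}{1-\bar\beta}.$$

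For small $\psi_0$, this implies $\psi_{k+1}>0$ and $\bar\beta g(\psi_k)\le\frac{1+\bar\beta}2g(\psi_{k+1})$. The recursion for $u_{k+1}$ then gives the claim at $k+1$.

The same estimate shows that $\psi_k^{2-2m}$ grows by $\mathcal O(1)$ per step. Hence $\psi_k\ge c'k^{-1/(2m-2)}$, and $g(\psi_k)^2\ge c\,k^{-(2m-1)/(m-1)}$. ∎

## Appendix D. Progress of one pass

Fix an iteration of Algorithm 2 and write $\varphi=\varphi_x$. Note that $\theta/\ell\le2^{-8}$. The first lemma uses only the tests made by CG.

**Lemma 5.** *For $b\ne0$ and $0<\mu\le\ell$, the routine CG$(b,\mu)$ ends within $\mathcal O(\sqrt{\ell/\mu}\,\log(2\ell/\mu))$ products. If it returns $p$, then $p\in V$ and $\mu I\preceq A\preceq4\ell I$ as forms on $V$. Moreover, with $\lambda=\|p\|_A$,*

$$\|b+Ap\|\le\sqrt\mu\,\lambda/16,\qquad\langle b,p\rangle=-\lambda^2,\qquad\|b\|\le2\sqrt\ell\,\lambda. \tag{14}$$

*Proof.* Until an abort, the tests ensure $\mu I\preceq A\preceq4\ell I$ on $V$. The form is symmetric on $V$, so the usual conjugate gradient identities hold. In particular, $\xi_l=b+Ap^{(l)}$ is orthogonal to $p^{(l)}$, and the directions are $A$-orthogonal. It follows that

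$$\|p^{(l)}\|_A^2\ge\|p^{(1)}\|_A^2=\frac{\|b\|^4}{\|b\|_A^2}\ge\frac{\|b\|^2}{4\ell}.$$

Together with the return condition, these facts prove (14).

Suppose that the product with $\eta_l$ passes the tests. Then $\xi_0,\dots,\xi_l\in V$, so the first $l$ steps coincide with those for the compression of $A$ to $V$. With $\kappa=4\ell/\mu$, the classical error bound (Nocedal & Wright, 2006, Section 5.1) gives

$$\|\xi_l\|\le2\sqrt\kappa\,e^{-2l/\sqrt\kappa}\|b\|\le4\sqrt{\kappa\ell}\,e^{-2l/\sqrt\kappa}\|p^{(l)}\|_A .$$

So the routine returns or aborts within $\mathcal O(\sqrt\kappa\log\kappa)$ products. ∎

For the rest of this appendix, assume $q\ge4$, and put $H=\nabla^2\varphi(0)$ and $T=\mathrm D^3\varphi(0)$. Taylor's theorem gives

$$\|\nabla^2\varphi(s)-H-T[s]\|\le\tfrac\Lambda2\|s\|^2\qquad(s\in\mathcal B_x). \tag{15}$$

**Lemma 6.** *For every $v\in V$, $\|(\tilde H-H)v\|\le\Lambda(\theta/\ell)^2\|v\|$.*

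*Proof.* The errors $\delta_j=w_j-Hv_j$ satisfy $\|\delta_j\|\le\Lambda h/2+2\zeta/h\le3\Lambda h$. By (6) and the symmetry of $H$,

$$(\tilde H-H)v_j=\Big(\delta_j-\sum_{i<j}\langle\delta_j,v_i\rangle v_i\Big)+\sum_{i<j}\langle\delta_i,v_j\rangle v_i .$$

The two terms are orthogonal. Bessel's inequality gives

$$\sum_j\|(\tilde H-H)v_j\|^2\le2\sum_j\|\delta_j\|^2\le18N\Lambda^2h^2 .$$

The claim now follows from (5). ∎

**Lemma 7.** *Let $E\ge4\ell h$, and let $w\in\mathcal B_x$ satisfy $\Lambda\|w\|^4\le E$ and $H[w,w]\le E$. Suppose that at least one of the following holds:*

$$\text{(I) }\ |\langle\nabla\varphi(0),w\rangle|\ge6E,\qquad\text{(II) }\ H[w,w]\le-E,\qquad\text{(III) }\ |T[w,w,w]|\ge192E .$$

*Then Search, run on any nonzero multiple of $w$, has a trial point $s$ with $\varphi(s)\le\varphi(0)-E/12$.*

*Proof.* Each alternative implies $\|w\|\ge E/\ell\ge4h$. For (I) and (II), this follows from $\|\nabla\varphi(0)\|\le\ell$ and $\|H\|\le\ell$. For (III), it follows from $|T[w,w,w]|\le\ell\|w\|^2/2+E/2$, a consequence of (15).

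Hence there is $\kappa\in(1/2,1]$ such that $t\kappa w$ is a trial point for each $t\in\{\pm1,\pm\frac12\}$. For these $t$,

$$\varphi(t\kappa w)-\varphi(0)\le o(t)+\tfrac12t^2\kappa^2H[w,w]+E/24 .$$

Here $o(t)=a_1t+a_3t^3$ is the odd part of the Taylor polynomial, with $a_1=\kappa\langle\nabla\varphi(0),w\rangle$ and $a_3=\kappa^3T[w,w,w]/6$.

In case (II), choose $t=\pm1$ with $o(t)\le0$. The right side is then at most $-E/8+E/24=-E/12$.

In cases (I) and (III), we have $|a_1|\ge3E$ or $|a_3|\ge4E$. The identities

$$3a_1=8o(\tfrac12)-o(1),\qquad3a_3=4o(1)-8o(\tfrac12)$$

show that $o(t)\le-E$ for one of the four values of $t$. The right side is then at most $-E+E/2+E/24$. ∎

For $0<\mu\le\ell$, define

$$R=\sqrt{\frac{\mu}{64\Lambda}}\le\frac18,\qquad\tau(\mu)=\mu R=\frac{\mu^{3/2}}{8\sqrt\Lambda},\qquad E(\mu)=\mu R^2=\frac{\tau(\mu)^{4/3}}{4\Lambda^{1/3}} .$$

The next lemma says that a pass either decreases $f$ or shows that the current value is close to a near-critical value.

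**Lemma 8.** *Suppose that $\tau=\tau(\mu)\ge\theta$, put $E=E(\mu)$, and suppose that the algorithm does not stop in this iteration. Then Pass$(\mu)$ produces at least one of the following:*

*(A) a trial point $s$ with $\varphi(s)\le\varphi(0)-2^{-36}E$;*

*(B) a computed gradient $\tilde g(s)$ with $\|\tilde g(s)\|\le\theta+\tau/2$, at a point with $|\varphi(s)-\varphi(0)|\le E$.*

*Proof.* We have $R\ge\theta/\ell$, $E\ge\theta^2/\ell$ and $\mu\ge\theta$. By Lemma 6,

$$\|(\tilde H-H)v\|\le\Lambda R^2\|v\|=\frac{\mu}{64}\|v\|\qquad(v\in V). \tag{16}$$

In particular, CG never aborts because of an eigenvalue above $\ell$.

We use the following observation twice. Suppose that $A\succeq\mu I$ on $V$, that $2^{-32}E\le E'\le E$, and that $w\in V$ has $\|w\|_A^2\le E'$. Then (5) and (16) give

$$E'\ge4\ell h,\qquad\|w\|\le R,\qquad\Lambda\|w\|^4\le E',\qquad H[w,w]\le E'. \tag{17}$$

*Case 1: CG aborts.* It has found a unit vector $v\in V$ with $\langle v,\tilde Hv\rangle<-2\mu$. By (16), the vector $w=Rv$ satisfies $H[w,w]\le-E$. Also $\Lambda\|w\|^4\le E$. Lemma 7(II) gives (A).

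*Case 2: $p_0$ is returned and $\lambda_0>2^{-13}\sqrt E$.* Put $E'=2^{-32}E$ and $w=\sqrt{E'}\,p_0^\circ$. By (14),

$$|\langle\nabla\varphi(0),w\rangle|\ge\sqrt{E'}\lambda_0-\zeta\|w\|\ge8E'-E' .$$

Now (17) and Lemma 7(I) give (A).

In the remaining cases, CG never aborts and $\lambda_0\le2^{-13}\sqrt E$. The pass therefore does not end in step (c). Every correction added after $p_0$ has at most half the $A$-norm of its predecessor. So every $s_j$ that is formed satisfies

$$\|s_j\|_A\le2\lambda_0\le2^{-12}\sqrt E,\qquad\|s_j\|\le2^{-12}R. \tag{18}$$

*Case 3: the pass ends in step (d).* The definitions give

$$b_j=(b_{j-1}+Ap_{j-1})+\tilde g(s_j)-\tilde g(s_{j-1})-\tilde Hp_{j-1}.$$

Integrate (15) along the segment from $s_{j-1}$ to $s_j$, whose midpoint is $z$. Using (14) and (16), we obtain

$$\|b_j-T[z,p_{j-1}]\|\le\Big(\frac1{16}+\frac1{128}+\frac1{64}\Big)\sqrt\mu\,\lambda_{j-1}+2\zeta\le\frac14\sqrt\mu\,\lambda_{j-1}.$$

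The last step uses (5), $\mu\ge\theta$ and $\lambda_{j-1}\ge\|b_{j-1}\|/(2\sqrt\ell)>\theta/(2\sqrt\ell)$.

Since $\|p_j\|\le\lambda_j/\sqrt\mu$, it follows that

$$\tfrac12\lambda_{j-1}\lambda_j<\lambda_j^2=-\langle b_j,p_j\rangle\le|T[z,p_{j-1},p_j]|+\tfrac14\lambda_{j-1}\lambda_j .$$

Thus $z\neq0$, and (18) gives $|T[z^\circ,p_{j-1}^\circ,p_j^\circ]|\ge2^{10}/\sqrt E$.

Write $T[v]^3=T[v,v,v]$. The polarization identity reads

$$\sum_{\varepsilon_1,\varepsilon_2=\pm1}\varepsilon_1\varepsilon_2\,T[a+\varepsilon_1b+\varepsilon_2c]^3=24\,T[a,b,c].$$

Hence one of the four vectors $w=\frac{\sqrt E}3(z^\circ\pm p_{j-1}^\circ\pm p_j^\circ)$ satisfies

$$|T[w]^3|\ge\tfrac6{27}\,2^{10}E>192E .$$

Since $\|w\|_A^2\le E$, (17) and Lemma 7(III) give (A).

*Case 4: the pass ends in step (a).* Here $j\ge1$, because $\|\tilde g(0)\|>3\theta$. Put $s=s_j$. By (18),

$$\|\tilde g(s)\|\le\theta+3\mu\|s\|\le\theta+\tau/2 .$$

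Expanding $\varphi(s)$ and $\langle\nabla\varphi(s),s\rangle$ to third order eliminates the cubic term:

$$\Big|\varphi(s)-\varphi(0)-\tfrac23\langle\nabla\varphi(0),s\rangle-\tfrac13\langle\nabla\varphi(s),s\rangle-\tfrac16H[s,s]\Big|\le\Lambda\|s\|^4\le\frac E{64}.$$

Write $b_0=(b_0+Ap_0)-Ap_0$, and use (14) and (16). This gives

$$|\langle\nabla\varphi(0),s\rangle|\le\tfrac{17}{16}\lambda_0\|s\|_A+\zeta\|s\|,\qquad|\langle\nabla\varphi(s),s\rangle|\le2\tau\|s\|,\qquad|H[s,s]|\le5\|s\|_A^2 .$$

By (18) and $\tau R=E$, each of these three quantities is at most $E/4$. This proves (B).

Finally, the pass must end. Otherwise $\lambda_j\to0$, and (14) would force $\|b_j\|\le\theta$. ∎

## Appendix E. Global convergence

**Proof of Theorem 2.** By Lemma 3, all agents hold the same data and take the same branches.

*Part (i).* In a pass, every $s_j$ that is formed satisfies $\|s_j\|\le2\lambda_0/\sqrt\mu\le1/8$. So all calls are made in $\mathcal B_x$. At the output, Lemma 2(ii) gives

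$$\|\operatorname{grad}f(\pi_x(s))\|\le2(3\theta+\zeta)\le8\theta=\sqrt\epsilon .$$

In an iteration that does not stop, $\|\tilde g(0)\|>3\theta$. The first search contains a step along $-\tilde g(0)$ of some length $\rho\in(\theta/(2\ell),\theta/\ell]$. This step decreases $\varphi$ by at least $\rho(3\theta-\zeta)-\ell\rho^2/8$. Selecting the trial point by $\tilde\varphi$ loses at most $2\zeta$. Hence

$$f(x_k)-f(x_{k+1})\ge\frac{\theta^2}{2\ell},$$

which bounds the number of iterations.

Next we count the calls in one iteration. There are $\mathcal O(\iota)$ passes. Each runs at most five searches, of $\mathcal O(\iota)$ calls each. If a pass reaches step (e) at index $j$, then (14) gives

$$\theta<\|b_j\|\le2\sqrt\ell\,\lambda_j\le2^{-j}\ell .$$

So each pass computes $\mathcal O(\iota)$ gradients $\tilde g(s_j)$ and runs CG $\mathcal O(\iota)$ times.

Every remaining call is a finite difference that increases $\dim V$, so there are at most $N$ of them. By Lemma 5, their number is also at most

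$$\sum_{\mu\ge(\ell\theta^2)^{1/3}}\mathcal O\big(\iota^2\sqrt{\ell/\mu}\big)=\mathcal O\big(\iota^2(\ell/\theta)^{1/3}\big).$$

The number of rounds per call follows from Lemma 3 and (5).

*Part (ii).* Call $\mu\in\{\ell,\ell/2,\dots\}$ *admissible* if $\tau(\mu)\ge\theta$. The hypothesis $\epsilon\le\ell^3/\Lambda$ makes $\mu=\ell$ admissible. Every admissible $\mu$ satisfies $\mu^3\ge64\Lambda\theta^2\ge\ell\theta^2$, so its pass is executed.

Consider an iteration $k$ that does not stop. Since $\tau(2\mu)=2^{3/2}\tau(\mu)$, the smallest admissible $\mu$ has $\tau(\mu)<3\theta$. For this $\mu$, outcome (B) of Lemma 8 would trigger the stopping rule. So outcome (A) holds.

Let $\mu_k$ be the *largest* admissible value for which (A) holds, and put $\tau_k=\tau(\mu_k)\ge\theta$. Then

$$f(x_k)-f(x_{k+1})\ge2^{-36}E(\mu_k)-2\zeta\ge2^{-39}\Lambda^{-1/3}\tau_k^{4/3}. \tag{19}$$

Summing (19) over $k$ proves (ii).

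*Part (iii).* Suppose first that $\mu_k<\ell$. Then (A) fails at $2\mu_k$, so Pass$(2\mu_k)$ produces a point $s$ as in (B). By Lemma 2(ii), the point $z_k=\pi_{x_k}(s)$ satisfies

$$\|\operatorname{grad}f(z_k)\|\le2\big(\theta+\tfrac32\tau_k+\zeta\big)\le7\tau_k,\qquad|f(z_k)-f(x_k)|\le E(2\mu_k)=\Lambda^{-1/3}\tau_k^{4/3}.$$

If $\mu_k=\ell$, take $z_k=x_k$. Then $\|\operatorname{grad}f(z_k)\|\le\ell=8\sqrt{\Lambda/\ell}\,\tau_k$.

Together with (19), these bounds verify (8) with $\Phi_k=f(x_k)$ and $a=4/3$. The condition $a\ge q/(q-1)$ holds because $q\ge4$. Every iteration that does not stop has $\theta\le\tau_k\le\ell$. By Lemma 4, the number of such iterations is

$$\mathcal O\big(\theta^{-1/3-\nu}\big)=\mathcal O\big(\epsilon^{-1/6-\nu/2}\big).$$

Multiplying by the costs in part (i) proves (iii).

*Part (iv).* Fix $\delta'>0$, and choose $q\ge4$ so large that $\nu\le\delta'$. Only finitely many runs have $\epsilon>\ell^3/\Lambda$, and these terminate by part (i). By part (iii), runs $0,\dots,j$ together take at most $C2^{j(1/6+\delta')}$ rounds, with $C$ independent of $j$.

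If run $j$ is the last one completed after $K$ rounds, then $K\le C2^{(j+1)(1/6+\delta')}$. Therefore

$$\|\operatorname{grad}f(x^{(K)})\|^2\le2^{-j}L_f^2=\mathcal O\big(K^{-6/(1+6\delta')}\big).$$

Taking $\delta'=\delta/36$ gives the rate $\mathcal O(K^{-6+\delta})$. The same argument applies when $K$ counts calls. ∎
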